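# The Size of the Last Iterate Advantage: Matching Attacks and Bounds for DP-SGD, Problem by Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, to leading order, how much noise DP-SGD needs when the sampling rate is small and only the final model is released. The answer is the same for every high-dimensional training problem with stable updates, including smooth non-convex problems with clipping and small steps. It is the larger of the noise needed by full batch training and the noise needed by a single subsampled step.

The lower bound assumes nothing about the losses or the data. On every problem whose per-step noise is longer than its batch gradient, one gradient-space canary makes the final model leak almost as much as if the previous iterate had been published. The attack uses dirty paper coding to cancel the protection given by all earlier noise. Earlier counterexamples to the linear heuristic of Steinke et al. (2025) had to design the regularizer or the rest of the data.

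For $T$ steps and a constant number of epochs, the heuristic predicts that hiding the iterates reduces the required noise by a factor $T^{1/2-o(1)}$. We show that the factor is asymptotically at most $1+\sqrt2$ on every such problem, and we find its exact limit on every stable one.

## 1 Introduction

DP-SGD (Bassily et al., 2014; Abadi et al., 2016) clips per-example gradients and perturbs their sum with Gaussian noise. Its standard accountant protects the whole sequence of iterates, although usually only the last one is published.

Steinke et al. (2025) proposed estimating the privacy of the last iterate by pretending that all losses are linear. This heuristic bounded their audits of image and language models. They exceeded it only on artificial problems, and they suggested that small batches may cost much less privacy than the standard accountant reports.

Worst-case constructions cannot test this suggestion, because it concerns the problems that people actually train. We therefore fix the problem and let the adversary choose only the example being added.

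> For a given model and dataset, how much noise is saved by hiding the intermediate iterates?

### 1.1 Background & Related Work

**Upper bounds.** Privacy amplification by iteration (Feldman et al., 2018; Altschuler & Talwar, 2022; Bok et al., 2024) controls the last iterate for smooth convex losses. Chien & Li (2025) and Kong & Ribero (2024) extend it to non-convex losses. Our upper bound follows this line. It combines an auxiliary trajectory, as in Bok et al., with a comparison lemma of Choquette-Choo et al. (2024).

**Lower bounds for designed problems.** Steinke et al. (2025), Annamalai (2024) and Cebere et al. (2025) construct problems on which hiding the iterates gains nothing. Closest to our work, Steinke et al. observe that their heuristic is not monotone in $T$. A regularizer that erases the weights at each step exposes the privacy loss of a single step. This leads them to also consider the heuristic maximized over all horizons $t\le T$.

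**Lower bounds for given problems.** When all iterates are visible, gradient canaries give tight audits (Nasr et al., 2023). In that setting Ertan & van Dijk (2026) prove a noise floor of order $1/\sqrt{\log T}$ for one epoch. When only the last iterate is visible, canaries with a fixed random direction work well in high dimension (Andrew et al., 2024; Cebere et al., 2025). Their gradients do not depend on the weights, so they compete with the noise of all $T$ steps, just as in the heuristic.

**Dirty paper coding.** Costa (1983) showed that interference known to a transmitter does not reduce the capacity of a Gaussian channel. Chen & Wornell (2001) applied this idea to watermarking, and Erez et al. (2005) extended it to arbitrary interference. We apply it to auditing, with the previous iterate as the interference.

### 1.2 Our Contributions

Our main contribution is a single-canary attack that works on every sufficiently high-dimensional problem (Theorem 3). The canary is drawn before training, without looking at the data. The test thresholds the canary's loss on the final model.

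We prove that this attack and the usual constant canary are together optimal on every stable problem, including the leading constant (Theorem 1). This determines the last iterate advantage (Corollary 2).

We give two further attacks. A smooth canary computable in linear time attains the one-step leakage up to a factor $\sqrt e$ in the noise (Theorem 4). With polylogarithmically many added examples, the standard accountant becomes tight in the few-epoch limit, even if extra noise is added to the output (Theorem 5).

**Implications:** Against gradient-space canaries, natural models and data do not rescue the heuristic. Its value at horizon $T$ should be replaced by the larger of its values at horizons $1$ and $T$.

## 2 The Noise Needed by the Last Iterate

A *training problem* consists of $n\ge1$ examples with arbitrary losses on $\mathbb R^d$, a learning rate $\eta$, and a fixed initial point. We divide the weights by $\eta$. Let $G_t(x)$ be the sum of the gradients in the $t$-th Poisson batch, each clipped to norm $1$. If the sampling rate is $q$, then along any run
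$$\|G_t\|\le n,\qquad \mathbb E\|G_t\|^2\le B^2,\qquad\text{where } B:=qn+1 .$$
A regularizer with bounded gradient can be included by increasing $n$ and $B$.

A *canary* is one additional example, described by measurable clipped gradients $g_t:\mathbb R^d\to\mathbb R^d$ with $\|g_t\|\le1$. As in Appendix C of Steinke et al., it may read the iteration number. We call it *static* if all $g_t$ equal the almost-everywhere clipped gradient of one loss. DP-SGD runs
$$X_t=X_{t-1}-G_t(X_{t-1})-A_t\,g_t(X_{t-1})+\xi_t ,$$
with independent $A_t\sim\mathsf{Bernoulli}(q)$ and $\xi_t\sim\mathcal N(0,\sigma^2I_d)$.

Let $P$ and $Q$ be the laws of $X_T$ with and without the canary. Put
$$H_\varepsilon(P,Q)=\sup_S\,\{P(S)-e^\varepsilon Q(S)\},\qquad \Delta_\varepsilon(P,Q)=\max\{H_\varepsilon(P,Q),H_\varepsilon(Q,P)\}.$$
For a given problem, $\sigma_{\rm last}$ is the infimum of those $\sigma_0$ such that $\Delta_\varepsilon(P,Q)\le\delta$ for every canary and every $\sigma\ge\sigma_0$.

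Write $\ell=\log(1/q)$ and $\Lambda=\log(1/\delta)$. We consider arbitrary sequences of problems and horizons $T\ge1$ with
$$\varepsilon>0\text{ fixed},\qquad q\to0,\qquad \delta/q\to0,\qquad \Lambda=O(\ell).\tag{1}$$
The condition $\delta/q\to0$ follows from the usual requirement $\delta\ll1/n$ whenever $qn\ge1$. Define
$$\sigma_{\rm one}=\frac{1}{\sqrt{2\log(1/\delta)}-\sqrt{2\log(q/\delta)}},\qquad \sigma_{\rm full}=\frac{q\sqrt{2T\log(1/\delta)}}{\varepsilon}.$$

Call the problems *stable* if, with probability $1-o(\delta)$ over the batches, all maps $x\mapsto x-G_t(x)$ are $(1+\rho)$-Lipschitz, where $\rho=o(1/\ell)$. Clipping is $1$-Lipschitz, so a Chernoff bound on the batch sizes shows that $\beta$-smooth losses are stable whenever
$$\eta\beta\,\big(qn+\log(T/\delta)\big)=o(1/\ell).$$
Convexity is not needed. Nonexpansive updates, as in the convex theory, are also stable.

**Theorem 1.** *Assume (1).*

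*(a) For stable problems, $\sigma_{\rm last}\le(1+o(1))\max\{\sigma_{\rm one},\sigma_{\rm full}\}$.*

*(b) For arbitrary problems with $d/(B^2\ell)\to\infty$, we have $\sigma_{\rm last}\ge(1-o(1))\,\sigma_{\rm one}$.*

*(c) For arbitrary problems with $d\ge n^2T^3\ell^2$, we have $\sigma_{\rm last}\ge(1-o(1))\max\{\sigma_{\rm one},\sigma_{\rm full}\}$. Static canaries suffice for this bound.*

Parts (a) and (c) always match. If $Tq^2=o(\ell^{-2})$, as in few-epoch training, then $\sigma_{\rm one}$ is the larger term and (a) already matches (b). The dimension then only has to exceed the squared batch size by more than a logarithmic factor.

The proof is in Appendix A. For (a), the effect of an early appearance of the canary can be spread over a window of later steps, where it costs the full batch rate. Only the last window pays the standard price, and it is too short to change the leading constant. Part (b) comes from Section 3.1.

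### 2.1 Baselines

The linear heuristic compares $\mathsf{Binomial}(T,q)+\mathcal N(0,T\sigma^2)$ with $\mathcal N(0,T\sigma^2)$. We call the case $T=1$ the *one-step pair*. The standard accountant uses the $T$-fold product of the one-step pair, and we write $\sigma_{\rm std}$ for the noise it requires. Let $\sigma_{\rm sweep}$ be the noise required by the heuristic maximized over horizons $t\le T$.

**Corollary 2.** *Assume (1).*

*(i) $\sigma_{\rm sweep}=(1+o(1))\max\{\sigma_{\rm one},\sigma_{\rm full}\}$.*

*(ii) Let $T=q^{-a+o(1)}$ and $\delta=q^{b+o(1)}$, with $0\le a\le3/2$ and $b\ge1$. For all problems as in Theorem 1(b),*
$$\frac{\sigma_{\rm std}}{\sigma_{\rm last}}\le\frac{\sqrt{a+b}+\sqrt{a+b-1}}{\sqrt b+\sqrt{b-1}}+o(1),$$
*with equality for stable problems.*

*(iii) For every $T$ and all problems as in Theorem 1(c), $\sigma_{\rm std}/\sigma_{\rm last}\le(1+o(1))\sqrt{2\ell/\log\ell}$.*

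A constant number of epochs corresponds to $a=1$. The limit in (ii) is then at most $1+\sqrt2$, and it is about $1.30$ when $\delta=q^2$.

In the same regime, the binomial is $O(\Lambda)$ except with probability $o(\delta)$. The heuristic at horizon $T$ therefore asks only for noise $O(\Lambda^{3/2}/\sqrt T)$, which is too small by a polynomial factor.

## 3 Auditing an Arbitrary Problem with One Canary

The auditor does not see $X_{T-1}$, but the canary's gradient is evaluated there. The canary can therefore push the weights toward whichever of many prearranged points is nearest. The auditor checks whether the final weights are unusually close to any of these points.

### 3.1 The Nearest-Codeword Canary

Let $\bar\Phi$ denote the standard Gaussian upper tail.

**Theorem 3.** *Consider any training problem, run with noise at most $\sigma$. Let $s=\sigma+2(B+\sigma)/\sqrt d$ and $1\le h\le s\sqrt d/2$. For every $\varepsilon\ge0$ there is a canary with*
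$$H_\varepsilon(P,Q)\ \ge\ \frac q8\,\bar\Phi\!\left(\frac{h-1}{\sigma}\right)-e^\varepsilon\left(1+\frac{h^2}{ds^2}\right)^{-d/2}.$$

For large $d$, the last factor tends to $e^{-h^2/2\sigma^2}$. This is the Chernoff bound on the false positive rate of a threshold test for the one-step pair. The horizon $T$ does not appear.

*Proof.* The auditor can add independent noise to $X_T$, so assume that the last step has noise exactly $\sigma$. Put
$$r=h+ds^2/h,\qquad r'=\sqrt{(r-h)^2+ds^2}.$$
Then $(r'/r)^2=(1+h^2/ds^2)^{-1}$.

Let $\mathcal C$ be a Poisson process on $\mathbb R^d$ with one expected point per ball of radius $r$. Set $g_t=0$ for $t<T$, and let $g_T$ be the gradient of $\operatorname{dist}(x,\mathcal C)$. Use the test
$$S=\{x:\operatorname{dist}(x,\mathcal C)\le r'\}.$$
Without the canary, $X_T$ is independent of $\mathcal C$. Hence $\mathbb E_{\mathcal C}\,Q(S)\le(r'/r)^d$.

With the canary, $X_{T-1}$ and $G:=G_T(X_{T-1})$ are still independent of $\mathcal C$. Condition on them. Let $c$ be the point of $\mathcal C$ nearest to $X_{T-1}$, and write $X_{T-1}-c=DU$ with $D\ge0$ and $\|U\|=1$. Then $U$ is uniform and independent of $D$. Decompose $\xi_T=-\sigma ZU+\xi_\perp$, where $Z$ is standard Gaussian and $\xi_\perp\perp U$.

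Put $z=(h-1)/\sigma\ge0$. Each event below has at least the stated probability, conditionally on the preceding ones.

| Event | Probability | Reason |
|---|---|---|
| $A_T=1$ | $q$ | sampling |
| $\Vert G\Vert\le2B$ | $3/4$ | Markov's inequality |
| $D\le r$ | $1-1/e$ | Poisson process |
| $\langle G,U\rangle\ge0$ | $1/2$ | symmetry |
| $\Vert\xi_\perp\Vert\le\sigma(\sqrt d+2)$ | $1-e^{-2}$ | Gaussian concentration |
| $z\le Z\le z+1$ | $\frac23\bar\Phi(z)$ | $\bar\Phi(z+1)/\bar\Phi(z)\le2\bar\Phi(1)<1/3$ |

The product exceeds $q\bar\Phi(z)/8$. Suppose that all six events hold.

The component of $X_T-c$ orthogonal to $U$ has norm at most $\sigma(\sqrt d+2)+2B=s\sqrt d$. The component along $U$ equals $D-1-\sigma Z-\langle G,U\rangle$. It is at most $r-h$, and it is at least
$$-(h+\sigma+2B)\ge-2s\sqrt d\ge-ds^2/h=-(r-h).$$
Thus $X_T\in S$. The claimed bound holds for $P(S)-e^\varepsilon Q(S)$ on average over $\mathcal C$, and therefore for some $\mathcal C$. ∎

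The proof uses nothing about the distribution of $X_{T-1}$. In particular, it also applies with a secret random initialization of any variance.

**Example.** Take $T=10^4$, $q=10^{-4}$, $\sigma=0.05$ and $\delta=10^{-6}$.

The heuristic reports $\varepsilon<2.1$. Indeed, its log likelihood ratio at $y$ lies between $-2$ and $e^{y/25}-1$, and a Chernoff bound shows that $y>28.1$ has probability below $10^{-6}$.

Now take any problem with $n=10^6$ and $d=10^9$. Theorem 3 with $h=1$ has $s<0.0564$, and it rules out every $\varepsilon\le140$.

### 3.2 A Smooth, Efficient Canary

The Poisson codebook is not computationally efficient. A periodic loss gives most of the same effect. Draw independent uniform phases $\varphi_i\in[0,2\pi)$ and let
$$S(x)=\sqrt{2/d}\,\sum_{i=1}^d\cos(x_i/\sigma+\varphi_i).$$
Use the static canary with loss $f=-\sigma S$. Its gradient takes time $O(d)$ to compute. Its Hessian has norm at most $\sqrt{2/d}/\sigma$, which tends to zero.

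**Theorem 4.** *Fix $T,q,\sigma,n$ and take any sequence of problems with $d\to\infty$. Over the phases and the training run, $S(X_T)$ converges in law to $\mathcal N(0,1)$ without the canary. With the canary it converges to*
$$\mathcal N(0,1)+\frac1\sigma\sum_{t=1}^Te^{-(T-t+1)/2}A_t ,$$
*where the Gaussian is independent of the $A_t$. Consequently, $\liminf_d\sup_\varphi H_\varepsilon(P,Q)$ is at least the value of $H_\varepsilon$ for the one-step pair with noise $\sqrt e\,\sigma$.*

The proof is in Appendix C. Steinke et al. obtained geometric weights of this kind from a quadratic regularizer. Here the canary produces them by itself.

## 4 A Counterexample That Survives Output Noise

The attacks above exploit the last few steps, so adding noise to the final model weakens them. This defense fails once a few more examples are adversarial.

**Theorem 5.** *Let $T\to\infty$, with $qT\to E\in(0,\infty)$ and with $T\sigma^2$ converging to a positive finite limit. Let $m\le1/q$ satisfy $m/\log^2T\to\infty$, and fix $v\ge0$.*

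*To any problems whose dimension exceeds a fixed polynomial in $n$ and $T$, one can add $m$ static helper examples with the following effect. For a suitable linear canary, the laws $P$ and $Q$ of $X_T+\mathcal N(0,vI_d)$ with and without that canary satisfy*
$$H_\varepsilon(P,Q)\to1-e^{-E}\qquad\text{for every }\varepsilon\ge0.$$

The limit is the probability that the canary is ever sampled, so publishing all iterates could reveal no more. In the same limit, the heuristic reports a finite $\varepsilon$ for every $\delta>0$.

The helpers play the role of the repeaters in the malicious dataset of Steinke et al. Here $\log^3T$ of them suffice, and the remaining data are arbitrary. The proof is in Appendix D.

## 5 Discussion & Implications

Steinke et al. asked auditors to exceed their heuristic and theorists to match it. In regime (1), both goals are met at the swept heuristic. One canary reaches it on every sufficiently high-dimensional problem, and no canary exceeds it on a stable problem, to leading order in the noise.

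Our results have three limitations.

- **Threat model.** The adversary chooses the canary's loss. We do not show that these losses arise from ordinary inputs to a prescribed architecture. Our results imply that any guarantee below $\sigma_{\rm one}$ must restrict the protected example's own loss. Assumptions about the other examples cannot suffice.
- **Asymptotics.** Theorem 1 has error terms that decay slowly, so it should not be used as a numerical accountant. Theorem 3 is explicit for finite parameters. We have not run experiments.
- **Stability.** Without stability, $\sigma_{\rm last}$ depends on the problem. Corollary 2 still bounds how far it can fall below $\sigma_{\rm std}$.

## 6 Conclusion

Hiding the intermediate iterates reduces the noise that DP-SGD needs. On stable high-dimensional problems, the saving is asymptotically independent of the model and the data. For few-epoch training it is an explicit constant, at most $1+\sqrt2$, because a single canary can bypass all the noise added before the last step.

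## A Proof of Theorem 1

Throughout Appendices A and B, assume (1) and fix an arbitrary $\gamma\in(0,1/4]$. Inequalities are asserted for sufficiently small $q$, and cases are separated by passing to subsequences.

For $N\ge1$, define
$$z_N=\sqrt{2\log(N/\delta)},\qquad x_N=\sqrt{2\log(Nq/\delta)},\qquad s_N=\frac1{z_N-x_N}=\frac{z_N+x_N}{2\ell}.$$
Then $s_1=\sigma_{\rm one}$, $x_N\to\infty$ and $s_N\ge(2\ell)^{-1/2}$. If $N\le q^{-2}$, then $s_N=\Theta(\ell^{-1/2})$. If $\log N=o(\ell)$, then $s_N/s_1\to1$.

We will also use
$$e^{x^2/2}\,\bar\Phi\big((x-y)_+\big)\to\infty\qquad\text{as }x,y\to\infty.\tag{2}$$
This is immediate when $y\ge x$. Otherwise, the bound $\bar\Phi(u)\ge e^{-u^2/2}/(\sqrt{2\pi}(1+u))$ shows that the left side is at least $e^{xy/2}/(\sqrt{2\pi}(1+x))$.

### A.1 Products of Pairs

Let $\tau=\Lambda^{-2}$.

**Lemma 6.** *Let $R_j=dP_j/dQ_j$. Suppose that, for a constant $c>0$,*
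$$R_j\ge1-\tau,\qquad\sum_jP_j(R_j>1+\tau)=o(\delta),\qquad V:=\sum_j\operatorname{Var}_{Q_j}(R_j)\le\frac{(1-c)\varepsilon^2}{2\Lambda}.$$
*Then $\Delta_\varepsilon(\bigotimes_j P_j,\bigotimes_j Q_j)=o(\delta)$.*

*Proof.* Set $\alpha=2\Lambda/\varepsilon$, so that $\alpha\tau\to0$. Apply Taylor's theorem at $1$ to $x^{\alpha+1}$ on $[0,1+\tau]$ and to $x^{-\alpha}$ on $[1-\tau,\infty)$. Since $\mathbb E_{Q_j}[R_j-1;\,R_j\le1+\tau]\le0$ and $\mathbb E_{Q_j}[R_j-1]=0$, we get
$$\max\Big\{\mathbb E_{P_j}[R_j^\alpha;\,R_j\le1+\tau],\ \mathbb E_{Q_j}[R_j^{-\alpha}]\Big\}\le1+(1+o(1))\frac{\alpha^2}2\operatorname{Var}_{Q_j}(R_j).$$

The two divergences are at most the probability of $\prod_jR_j>e^\varepsilon$ under $\bigotimes_j P_j$ and the probability of $\prod_jR_j<e^{-\varepsilon}$ under $\bigotimes_j Q_j$, respectively. By Markov's inequality, each is at most
$$o(\delta)+\exp\big(-\alpha\varepsilon+(1+o(1))\alpha^2V/2\big)\le o(\delta)+e^{-(1+c-o(1))\Lambda}.\qquad∎$$

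**Lemma 7.** *The likelihood ratio $R$ of the one-step pair satisfies $R\ge1-q$ and $\operatorname{Var}_Q(R)=q^2(e^{1/\sigma^2}-1)$. If $\sigma\ge(1+c)s_N$ for a constant $c>0$, then $N\cdot P(R>1+\tau)=o(\delta)$.*

*Proof.* Let $y$ be the observation divided by $\sigma$. Then $R=1-q+qe^{y/\sigma-1/(2\sigma^2)}$, which gives the first two claims.

The event $R>1+\tau$ implies
$$y>z:=\sigma\log(\tau/q)+\frac1{2\sigma}.$$
Here $\log(\tau/q)=(1-o(1))\ell$, and in particular $z\ge1/\sigma$. Therefore
$$P(y>z)\le e^{-z^2/2}+qe^{-(z-1/\sigma)^2/2}=(1+\tau)e^{-z^2/2}.$$
Write $\sigma=ks_N$ with $k\ge1+c$. Then
$$\sigma\ell+\frac1{2\sigma}=k\,\frac{z_N+x_N}2+\frac{z_N-x_N}{2k}\ge\frac{k+1/k}2\,z_N .$$
So $z\ge(1+c')z_N$ for a constant $c'>0$, and $Ne^{-z^2/2}=o(\delta)$. ∎

Put $\sigma_{\rm var}=\big(\log(1+\sigma_{\rm full}^{-2})\big)^{-1/2}$. If $\sigma\ge(1+\gamma)\sigma_{\rm var}$, convexity of the exponential gives
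$$Tq^2(e^{1/\sigma^2}-1)\le(1+\gamma)^{-2}\,\frac{\varepsilon^2}{2\Lambda}.$$
The two lemmas therefore show that
$$\sigma_{\rm last}\le\sigma_{\rm std}\le(1+o(1))\max\{s_T,\sigma_{\rm var}\}.\tag{3}$$

The next statement is a form of Lemma 4.5 of Choquette-Choo et al. (2024). We include a short proof.

**Lemma 8.** *Let $A$ take finitely many values and be independent of the $\xi_t$. Let $y_t=u_t(A,y_{<t})+\xi_t$, where $\|u_t(A,\cdot)\|\le c_t(A)$. Then*
$$\Delta_\varepsilon\big(\operatorname{law}(y),\operatorname{law}(\xi)\big)\le\Delta_\varepsilon\big(c(A)+\mathcal N(0,\sigma^2I_T),\ \mathcal N(0,\sigma^2I_T)\big).$$

*Proof.* We use Kahane's inequality (1985). Let $(W_a)$ be a centered Gaussian vector, let $p_a\ge0$, and let $\phi$ be convex with polynomial growth. Then
$$\mathbb E\,\phi\Big(\sum_ap_ae^{W_a-\mathbb EW_a^2/2}\Big)$$
does not decrease when the covariance matrix is replaced by an entrywise larger one.

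Each divergence on the left of the lemma has the form $\mathbb E\phi(R)$ under $y\sim\operatorname{law}(\xi)$. Here $\phi(x)$ is $(x-e^\varepsilon)_+$ or $(1-e^\varepsilon x)_+$, and
$$R=\sum_a\Pr[A=a]\prod_t\exp\left(\frac{\langle u_t(a,y_{<t}),y_t\rangle}{\sigma^2}-\frac{\|u_t(a,y_{<t})\|^2}{2\sigma^2}\right).$$
For $t=T,\dots,1$ in turn, replace the $t$-th factor by
$$\exp\left(\frac{c_t(a)y_t'}{\sigma^2}-\frac{c_t(a)^2}{2\sigma^2}\right),$$
with a fresh $y_t'\sim\mathcal N(0,\sigma^2)$. Condition on $y_{<t}$ and $y'_{>t}$. Since $\langle u_t(a),u_t(a')\rangle\le c_t(a)c_t(a')$, Kahane's inequality shows that the replacement cannot decrease $\mathbb E\phi(R)$. After all replacements, $R$ is the likelihood ratio of the pair on the right. ∎

### A.2 Part (a)

First suppose $T>q^{-2}$. Then $\sigma_{\rm full}\to\infty$, so $\sigma_{\rm var}/\sigma_{\rm full}\to1$. Also
$$s_T^2\le z_T^2/\ell^2=O(Tq^2/\ell)=o(\sigma_{\rm full}^2).$$
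Hence (3) proves the claim.

From now on let $T\le q^{-2}$ and $\sigma\ge(1+2\gamma)\max\{s_1,\sigma_{\rm full}\}$. By joint convexity of $H_\varepsilon$, at a cost of $o(\delta)$ we may fix batches for which every $F_t=\mathrm{id}-G_t$ is $(1+\rho)$-Lipschitz.

**Windows.** Choose an integer $w\le\ell^2$ with $w/\ell\to\infty$ and $w\rho\to0$. Put $\kappa=(1+\rho)^{2w}=1+o(1)$.

Split the steps into consecutive windows $I_1,\dots,I_J$ of length $w$, allowing $I_1$ to be shorter. Let $K_j=\sum_{t\in I_j}A_t$ and $K_0=0$. Define
$$c_t(A)=\kappa K_{j-1}/w+A_t\mathbf 1[j=J]\qquad(t\in I_j).$$

**An auxiliary trajectory.** Let $Z_0=X_0$ and $Z_t=F_t(Z_{t-1})+u_t+\xi_t$. Here $u_t$ is the projection of
$$F_t(X_{t-1})-A_tg_t(X_{t-1})-F_t(Z_{t-1})$$
onto the ball of radius $c_t(A)$. The distance $D_t=\|X_t-Z_t\|$ satisfies
$$D_t\le\big((1+\rho)D_{t-1}+A_t-c_t\big)_+ .$$

We claim that $D_T=0$. For each $j<J$, let $D^{(j)}$ solve this recursion with equality, starting from zero and keeping only the terms $A_t$ on $I_j$ and $-\kappa K_j/w$ on $I_{j+1}$. The terms $A_t$ on $I_J$ cancel against $c_t$. Subadditivity of the positive part thus gives $D_t\le\sum_{j<J}D_t^{(j)}$.

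At the end of $I_j$, we have $D^{(j)}\le(1+\rho)^wK_j$. If $D^{(j)}$ stayed positive throughout $I_{j+1}$, it would end that window at a value at most $(1+\rho)^{2w}K_j-\kappa K_j=0$. So it reaches zero within that window, and then it stays there. This proves the claim.

Thus $X_T=Z_T$ is the output of the canary-free algorithm run with $y_t=u_t+\xi_t$ in place of $\xi_t$. Given $A$, the values $y_{<t}$ recursively determine $\xi_{<t}$ and hence $u_t$. By post-processing and Lemma 8, it suffices to bound the scalar pair with mean $c(A)$.

**Reduction to a product.** In the last window, split each noise variable into independent parts of variances $\gamma\sigma^2$ and $(1-\gamma)\sigma^2$. Assign one part to each term of $c_t$.

The sum of the observations of $\kappa K_j/w$ within a window is a sufficient statistic for $K_j$. So the scalar pair is a post-processing of the product of the following observations, each compared with its noise alone:

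1. $K_j+\mathcal N(0,w\sigma^2/\kappa^2)$, for $j\le J-2$;
2. $K_{J-1}+\mathcal N(0,\gamma w\sigma^2/\kappa^2)$, if $J\ge2$;
3. at most $w$ one-step observations with noise $\sigma\sqrt{1-\gamma}$.

We check the hypotheses of Lemma 6.

**Type 3.** The noise is at least $(1+\gamma)s_1\ge(1+\gamma/2)s_w$. Lemma 7 gives the lower bound on $R$ and the tail condition. The variances sum to at most $wq^2e^{2\ell/(1+\gamma)^2}=q^{\Omega(1)}$.

**Types 1 and 2.** Choose a constant $k$ with $T(wq)^k=o(\delta)$, and replace each $K_j$ by $\min\{K_j,k\}$. This changes $\Delta_\varepsilon$ by $o(\delta)$.

Consider one such count $K$, with noise of standard deviation $s$. We have $s\to\infty$, because $w\sigma^2\ge w/(2\ell)$. With $y$ the observation divided by $s$, the likelihood ratio $R=\mathbb E_Ke^{Ky/s-K^2/(2s^2)}$ satisfies
$$1-wq\le R\le1+wq\,e^{ky_+/s}.$$
Hence $R\ge1-\tau$, and $R>1+\tau$ forces $y>\ell+1$. With the canary, this has probability at most $e^{-\ell^2/2}=o(\delta/T)$.

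For an independent copy $K'$ of $K$,
$$\operatorname{Var}_Q(R)=\mathbb Ee^{KK'/s^2}-1\le e^{k^2/s^2}(wq)^2/s^2 .$$
Type 2 therefore contributes $q^{\Omega(1)}$ to the variance. Type 1 has at most $T/w$ factors, which together contribute at most
$$(1+o(1))\frac{Tq^2}{\sigma^2}\le\frac{1+o(1)}{(1+2\gamma)^2}\cdot\frac{\varepsilon^2}{2\Lambda}.$$
Lemma 6 gives $\Delta_\varepsilon(P,Q)=o(\delta)$, uniformly in the canary and in $\sigma$. ∎

### A.3 Part (b)

Apply Theorem 3 with $\sigma=(1-\gamma)s_1=\Theta(\ell^{-1/2})$. The assumption on $d$ gives $s/\sigma\to1$ and $d/\Lambda\to\infty$.

Define $z$ by $(1+z^2/d)^{-d/2}=\delta$, so that $z=z_1+o(\sqrt\ell)$. Take $h=\max\{1,sz\}$. This is at most $s\sqrt d/2$, and the subtracted term in Theorem 3 is at most $e^\varepsilon\delta$.

Since $1/\sigma\ge(1+\gamma)(z_1-x_1)$, we have
$$\frac{h-1}\sigma\le(x_1-y)_+,\qquad y=\frac\gamma{s_1}-o(\sqrt\ell)\to\infty .$$
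Now $qe^{-x_1^2/2}=\delta$, so (2) gives
$$H_\varepsilon(P,Q)/\delta\to\infty.\tag{4}$$
The same conclusion holds for every smaller noise level. ∎

### A.4 Part (c)

**Making the canary static.** Keep $\sigma=(1-\gamma)s_1$. The condition of part (b) holds because $B\le2n$. There is nothing to do if $T=1$.

For $T\ge2$, the distance from $X_0$ serves as a clock. Put
$$R_0=\tfrac12\sigma\sqrt d\,\big(\sqrt{T-2}+\sqrt{T-1}\big),\qquad y=\sqrt{2\log(2T/\delta)}.$$
By Gaussian concentration, with probability at least $1-\delta$, the canary-free run satisfies
$$\Big|\|X_t-X_0\|-\sigma\sqrt{td}\Big|\le Tn+\sigma\sqrt T(1+y)<\frac{\sigma\sqrt d}{4\sqrt T}\qquad\text{for all }t<T.$$
The last inequality uses $d\ge n^2T^3\ell^2$. On this event, $\|X_t-X_0\|$ first exceeds $R_0$ at $t=T-1$.

The static loss $\mathbf 1[\|x-X_0\|>R_0]\operatorname{dist}(x,\mathcal C)$ then produces the same run as the canary of Theorem 3. So $H_\varepsilon(P,Q)$ decreases by at most $\delta$, and (4) still holds.

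It remains to treat $\sigma_{\rm full}\ge s_1$. We first show that the other examples cannot react to a secret random direction.

**Lemma 9.** *Let $u$ be a uniform unit vector. Suppose that added examples shift each step by a vector of norm at most $M$, determined by $u$, the current iterate and their sampling indicators. Then*
$$\Pr\Big[\max_t|\langle u,G_t(X_{t-1})\rangle|>\zeta\Big]\le\sqrt{2T}\,\exp\left(\frac{TM^2}{2\sigma^2}-\frac{d\zeta^2}{4n^2}\right).$$

*Proof.* Without the added examples, $u$ is independent of the run. The spherical cap bound then gives probability at most $2Te^{-d\zeta^2/(2n^2)}$.

Given $u$ and all sampling indicators, the likelihood ratio of the shifted trajectory to the unshifted one has second moment at most $e^{TM^2/\sigma^2}$. This follows by integrating one Gaussian step at a time. Apply the Cauchy–Schwarz inequality. ∎

**The constant canary.** Let $\sigma=(1-\gamma)\sigma_{\rm full}$ and $g_t=-u$. From $\sigma_{\rm full}\ge s_1$ we get
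$$\sigma^{-2}=O(\ell),\qquad Tq^2=\Omega(\ell^{-2}),\qquad qT\to\infty.$$
Take $\zeta=\gamma q/8$. Then $d\zeta^2/n^2=\Omega(T^2)$, whereas $T/\sigma^2=O(T\ell)$. So the probability in Lemma 9 is $o(\delta)$, with or without the canary.

Outside that event, $Y=\langle u,X_T-X_0\rangle$ is within $\gamma qT/8$ of $K+\sigma\sqrt T\,Z$. Here $Z$ is standard Gaussian and independent of the number $K$ of appearances of the canary. With the canary, $K\ge(1-\gamma/4)qT$ with probability $1-o(1)$.

Choose $z$ with $\bar\Phi(z)=\Lambda\delta$, so that $z=(1+o(1))\sqrt{2\Lambda}$. Use the test $Y>\sigma\sqrt T\,z+\gamma qT/8$. On average over $u$, it shows that
$$H_\varepsilon(P,Q)\ge(1-o(1))\bar\Phi(z-\mu)-e^\varepsilon\bar\Phi(z)-o(\delta),\qquad\mu=\frac{1-\gamma/2}{1-\gamma}\cdot\frac\varepsilon{\sqrt{2\Lambda}}.$$
We have $\bar\Phi(z-\mu)\ge e^{z\mu-\mu^2/2}\bar\Phi(z)$, and $z\mu-\mu^2/2$ tends to a limit greater than $\varepsilon$. The right side is therefore $\Omega(\Lambda\delta)$, which exceeds $\delta$. ∎

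## B Proof of Corollary 2

We first show that, for $T\le q^{-2}$,
$$\sigma_{\rm std}\ge(1-o(1))s_T.\tag{5}$$
Take $\sigma=(1-\gamma)s_T$ and test whether any of the $T$ observations exceeds $\sigma z_T$. Without the canary, this has probability at most $\delta$. With the canary, it has probability at least
$$(1-1/e)\min\big\{1,\ Tq\,\bar\Phi(x_T-\gamma/s_T)\big\}.$$
Since $Tqe^{-x_T^2/2}=\delta$, this is $\omega(\delta)$ by (2).

**(i)** For the upper bound, apply Theorem 1(a) to the problem with zero gradients, at the worst horizon $t\le T$. For the lower bound, (5) with $T=1$ gives $\sigma_{\rm one}$. When $\sigma_{\rm full}\ge\sigma_{\rm one}$, the constant-canary calculation with zero other gradients gives $\sigma_{\rm full}$.

**(ii)** Here $\sigma_{\rm full}=o(s_1)$, and
$$s_1\sqrt{2\ell}\to\sqrt b+\sqrt{b-1},\qquad s_T\sqrt{2\ell}\to\sqrt{a+b}+\sqrt{a+b-1},\qquad\sigma_{\rm var}\sqrt{2\ell}\to\sqrt{\frac2{2-a}}.$$
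The second limit is at least $\sqrt{1+2a}$, which is at least the third when $a\le3/2$. Thus (3) and (5) give $\sigma_{\rm std}/s_T\to1$. Now apply Theorem 1(a) and (b).

**(iii)** Let $M=\max\{s_1,\sigma_{\rm full}\}$, so that $M^{-2}\le2\ell$. We have $s_T=O(M)$. For $T\le q^{-2}$ this holds because $s_T=\Theta(\ell^{-1/2})$, and for larger $T$ it was shown at the start of A.2.

Since $x/\log(1+x)$ is increasing,
$$\frac{\sigma_{\rm var}^2}{M^2}\le\frac{M^{-2}}{\log(1+M^{-2})}\le\frac{2\ell}{\log(1+2\ell)}.$$
Combine this with (3) and Theorem 1(c). ∎

## C Proof of Theorem 4

Work first under the canary-free law, where the phases are independent of the run. Define
$$W_t=-\frac{\langle\nabla f(X_{t-1}),\xi_t\rangle}\sigma=-\sqrt{\frac2d}\sum_i\frac{\xi_{t,i}}\sigma\sin\left(\frac{X_{t-1,i}}\sigma+\varphi_i\right).$$
Conditionally on the run, $(S(X_T),W_1,\dots,W_T)$ is a sum of $d$ independent centered vectors. Their norms have a common bound that tends to zero in probability. The conditional variance of $S(X_T)$ is $1$, and the other conditional covariances are
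$$\operatorname{Cov}(S(X_T),W_t)=\frac1d\sum_i\frac{\xi_{t,i}}\sigma\sin\frac{X_{T,i}-X_{t-1,i}}\sigma,$$
$$\operatorname{Cov}(W_s,W_t)=\frac1d\sum_i\frac{\xi_{s,i}\xi_{t,i}}{\sigma^2}\cos\frac{X_{t-1,i}-X_{s-1,i}}\sigma.$$

Each difference of iterates is a sum of noise vectors plus a vector of norm at most $Tn$. By Cauchy–Schwarz, deleting the latter changes these expressions by $O_P(d^{-1/2})$.

The law of large numbers then gives the limits $e^{-(T-t+1)/2}$ and $\mathbf 1[s=t]$, respectively. For the first limit, take independent $Z\sim\mathcal N(0,1)$ and $Z'\sim\mathcal N(0,T-t)$ and use
$$\mathbb E[Z\sin(Z+Z')]=\mathbb E\cos(Z+Z')=e^{-(T-t+1)/2}.$$
The Lindeberg theorem gives joint convergence to a Gaussian vector with these covariances.

Also $\|\nabla f(X_{t-1})\|\to1$ in probability, so clipping changes the gradients by a factor $1+o_P(1)$. Fix the indicators $A$. The log likelihood ratio of the phases, batches and trajectory, with the canary against without it, is therefore
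$$\sum_tA_t\left(\frac{W_t}\sigma-\frac1{2\sigma^2}\right)+o_P(1).$$
By Le Cam's third lemma, adding the canary shifts the limiting mean of $S(X_T)$ by its limiting covariance with this expression. That covariance is $\sigma^{-1}\sum_tA_te^{-(T-t+1)/2}$. Averaging over $A$ proves the stated limit.

The shift is at least $A_T/(\sqrt e\,\sigma)$. The optimal test for the one-step pair is a threshold test, so applying the corresponding threshold to $S(X_T)$ and averaging over the phases proves the last claim. ∎

## D Proof of Theorem 5

**Construction.** Put $\nu=mq\le1$ and $\theta=\sqrt\nu/\sigma$. Then $\theta^2=\Theta(m)$, so $\theta/\log T\to\infty$. Draw a uniform unit vector $u$, and let $Y_t=\langle u,X_t-X_0\rangle$.

Let $\psi=-1$ on $[0,1/2)$ and $\psi=1$ elsewhere. Each helper has gradient $-\psi(\langle u,x-X_0\rangle)u/\theta$, which comes from a piecewise linear loss. The canary has gradient $-u$. Thus
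$$Y_t=Y_{t-1}+\psi(Y_{t-1})N_t/\theta+A_t+\xi_t'+r_t,$$
where $N_t\sim\mathsf{Binomial}(m,q)$, $\xi'_t\sim\mathcal N(0,\sigma^2)$ and $r_t=-\langle u,G_t(X_{t-1})\rangle$. Without the canary, all $A_t$ are zero.

Set $\zeta=\nu/(20\theta)$. By Lemma 9 with $M=m+1$, a dimension polynomial in $n$ and $T$ ensures that all $|r_t|\le\zeta$ with probability $1-o(1)$.

**A good event.** Let $D_t^\pm=-N_t/\theta\pm\xi_t'+\zeta$. Then
$$\mathbb Ee^{\theta D_t^\pm}\le\exp\left(\nu\left(-1+\tfrac1e+\tfrac12+\tfrac1{20}\right)\right)\le e^{-\nu/20}=e^{-\theta\zeta}.$$
Also $\mathbb Ee^{N_t+\theta|\xi_t'|+\theta\zeta}=O(1)$. By Markov's inequality and a union bound, with probability $1-O(T^2e^{-\theta/10})=1-o(1)$, we have for all $s<t$ and both signs
$$\sum_{s<j\le t}D_j^\pm\le\frac1{10}-(t-s)\zeta,\qquad\frac{N_t}\theta+|\xi_t'|+\zeta\le\frac1{10}.\tag{6}$$
Assume (6) and $\max_t|r_t|\le\zeta$.

**Before the canary is sampled.** We show by induction that $|Y_t|\le1/5$, counting zero as positive. At the start of each run of constant sign, $|Y|\le1/10$ by the second inequality in (6). During the run, $\psi$ points toward zero. The first inequality then allows $|Y|$ to grow by at most another $1/10$.

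**After the canary is sampled.** If it is first sampled at time $t_0$, then
$$Y_{t_0}\ge-\tfrac15+1-\tfrac1{10}=\tfrac7{10}.$$
By induction and (6), the process stays above $1/2$ and satisfies $Y_t\ge3/5+(t-t_0)\zeta$.

With probability $1-e^{-E}-o(1)$, we have $t_0\le T-T/\sqrt\theta$. In that case,
$$Y_T\ge T\zeta/\sqrt\theta=T\sigma^2\sqrt\theta/20 .$$

The auditor observes $Y_T+\mathcal N(0,v)$ and accepts if it exceeds $\theta^{1/4}$. Averaged over $u$, this test accepts with probability $o(1)$ without the canary and at least $1-e^{-E}-o(1)$ with it. A suitable fixed $u$ therefore gives the lower bound. The matching upper bound is $H_\varepsilon(P,Q)\le1-(1-q)^T\to1-e^{-E}$. ∎
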